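# A Logarithmic Law for the Step Size of Linear Policies under an Action-Noise Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient method improves at every update if its step size is derived from a lower bound on the gain. For Gaussian policies this step grows with the variance of the action noise and shrinks with the effective horizon $H=1/(1-\gamma)$. Pirotta, Restelli and Bascetta obtained order $H^{-3}$, and later work reached $H^{-2}$. We determine how large the step can be when the exploration noise is designed freely. We consider scalar controllers linear in $m$ features of Euclidean norm at most $M$, rewards in $[0,R]$, and $\gamma\ge1/2$. The noise may depend on the whole history, but its discounted mean square must be at most $\sigma^2$ in every MDP. Up to universal constants, the largest step $\alpha$ that guarantees a gain of $\frac\alpha2\|\nabla J\|_2^2$ in every MDP is then

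$$\frac{\sigma^2}{RM^2H\log(1+\min\{m,H\})}.$$

An explicit correlated Gaussian noise attains this value, and no scheme, Gaussian or not, removes the logarithm. Action noise, parameter noise and their standard combination all lose polynomial factors. The same logarithm determines the number of trajectories needed to estimate a directional derivative of the return.

## 1 Introduction

Policy gradient methods learn a controller by perturbing its actions and observing the return. The perturbation also smooths the expected return as a function of the parameters, which makes it possible to guarantee an improvement. Pirotta, Restelli and Bascetta [1] derived such a guarantee for Gaussian policies with a linear mean. They observed that a larger variance permits larger steps but may be unacceptable on a real system, and they proposed tighter bounds and other policy models as future work. Their model-free step is of order $\sigma^2H^{-3}$. Papini et al. [2] extended the approach to other policy classes, and the smoothness constant of Yuan et al. [3] raises the step to $\sigma^2/(2RM^2H^2)$.

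These results use noise drawn independently at each step. The main alternative is to perturb the parameters once per trajectory [4]. Comparisons of the two approaches find that the first pays for the horizon and the second for the number of parameters [5, 6, 7]. In our setting the second cost comes from feedback: the state can align itself with the parameter perturbation and amplify it. Autoregressive parameter noise has been proposed as a compromise [8]. We ask for the best step that any noise of a given power permits.

Feedback of this kind is also studied in adaptive data analysis and differential privacy. Adding independent noise to $n$ adaptively chosen Gaussian statistics costs a factor $\sqrt n$ in squared error [9], which is optimal in the model of [10]. The closest result to ours is by Nikolov and Tang [11], who answer adaptive linear queries privately with error within polylogarithmic factors of the best offline factorization mechanism. Their work already shows that adaptivity need not have a polynomial price. We use a different criterion and find the exact order of that price.

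In this paper we show that the price is a single logarithm. Section 3 proves a limit that applies to every exploration scheme. Its strategy of extracting many nearly independent copies of a secret resembles an attack of Bun, Steinke and Ullman [12]. Section 4 constructs a Gaussian noise that meets the limit. It uses the quadratic potential of the online Newton method [13] and the idea of refreshing when a design matrix doubles [14]. Section 5 gives matching bounds for estimated gradients, and Section 6 compares the result with the usual schemes. All proofs are in the supplementary material.

## 2 Preliminaries

A *task* is an MDP together with a feature map. The MDP has a Borel state space $\mathcal S$, action space $\mathbb R$, rewards $r_t=\mathcal R(s_t,a_t)\in[0,R]$, and discount factor $\gamma\in[1/2,1)$. The feature map $\phi:\mathcal S\to\mathbb R^m$ satisfies $\|\phi(s)\|\le M$. Unmarked norms are Euclidean or spectral. Time starts at $t=1$, and $\phi_t=\phi(s_t)$.

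An *exploration scheme* is a measurable rule that chooses $a_t$ from a parameter $\theta\in\mathbb R^m$, private randomness, and the states, features, actions and rewards seen so far in the trajectory. It may know $m,\gamma,M,R$ and $\sigma$, but not the transition model or the reward function. Its noise is $\xi_t=a_t-\theta^\top\phi_t$.

**Definition 2.1.** A scheme has *noise level* $\sigma$ if, in every task and for every $\theta$,

$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\,\xi_t^2\le\sigma^2. \tag{1}$$

The policy $\mathcal N(\theta^\top\phi(s),\sigma^2)$ of [1] is one such scheme. Each scheme has its own expected return $J(\theta)=\mathbb E\sum_t\gamma^{t-1}r_t$. Condition (1) keeps these returns close to that of the deterministic controller $\theta^\top\phi$. If the $Q$-function of that controller is $L_Q$-Lipschitz in the action, the performance difference identity [15] bounds the gap by $L_Q\sigma/(1-\gamma)$.

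**Definition 2.2.** A step size $\alpha>0$ is *certified* for a scheme if, in every task, $J$ is differentiable and

$$J(\theta+\alpha\nabla J(\theta))-J(\theta)\ge\tfrac\alpha2\|\nabla J(\theta)\|^2\qquad\text{for all }\theta. \tag{2}$$

Inequality (2) is the form of guarantee in Corollary 4.4 of [1]. We write

$$H=\frac1{1-\gamma},\qquad d=\min\{m,H\},\qquad \Lambda=3+4\ln(1+d),$$

$$\alpha^\star=\frac{\sigma^2}{RM^2H\Lambda},\qquad \Gamma=\frac{RMH\sqrt\Lambda}{\sigma}.$$

Note that $0\le J\le RH$ and $\alpha^\star\Gamma^2=RH$.

## 3 General Exploration Schemes

In this section we show that every scheme of noise level $\sigma$ has a steep return in some task. The first observation is that a task which can locate $\theta$ from the actions can also make its reward sensitive to $\theta$.

A *probe* is an initial segment of a task. It lasts $n\le H$ steps, pays no reward, and ends by computing a number $Y$.

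**Lemma 3.1.** *Let $h$ be a unit vector and $\theta'=\theta+\ell h$, with $\ell>0$. Suppose that a probe satisfies*

$$\mathbb E_\theta(Y-h^\top\theta)^2+\mathbb E_{\theta'}(Y-h^\top\theta')^2\le\ell^2/8.$$

*Then it can be completed to a task in which $J(\theta')-J(\theta)\ge RH/8$.*

Presenting the feature $h$ many times does not give a good probe, since the scheme can repeat the same error. We instead hide $h$ in a decreasing chain of random subspaces, each containing all the earlier errors of the scheme. The dimension halves at each stage, so repeating an old error becomes too expensive for the noise budget.

**Lemma 3.2.** *Let $k=1+\lfloor\log_8d\rfloor$. There are a subspace $U_1$ and probes $\mathcal Q(\theta,h)$, indexed by $\theta\in U_1$ and unit vectors $h\in U_1$, with the following properties.*

1. *$\mathcal Q(\theta+ch,h)=\mathcal Q(\theta,h)$ for every real $c$.*
2. *Run any scheme of noise level $\sigma$ with parameter $\theta$ in $\mathcal Q(\theta,h)$, where $h$ is uniform on the unit sphere of $U_1$. Then*

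$$\mathbb E(Y-h^\top\theta)^2\le\frac{28\sigma^2}{M^2k}.$$

By the first property, a single probe serves every parameter on a line. This lets us combine the two lemmas.

**Theorem 3.3.** *For every scheme of noise level $\sigma$ there are a task and parameters $\theta\ne\theta'$ such that*

$$J(\theta')-J(\theta)\ge\frac{\Gamma}{610}\,\|\theta'-\theta\|.$$

*If this $J$ is differentiable, there is a point $\bar\theta$ with $\|\nabla J(\bar\theta)\|\ge\Gamma/610$. No update from $\bar\theta$, in any direction and of any length, gains more than $610^2\,\alpha^\star\|\nabla J(\bar\theta)\|^2$.*

The last statement covers step sizes that depend on the task and on the current parameter, including exact line search. It also covers natural gradient and other update directions.

## 4 The Correlated Gaussian Model

We now construct a scheme that meets this limit. We describe it for $M=1$. For general $M$, apply it to the features $\phi/M$ and the parameter $M\theta$.

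The scheme keeps a perturbation $z_t$ of the parameters. Roughly, it renews this perturbation in a direction whenever the accumulated feature energy in that direction doubles. Let $\lambda=H/d\ge1$ and

$$A_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top .$$

Let $P_t$ be the orthogonal projector onto $\operatorname{span}(\phi_1,\dots,\phi_t)$, with $P_0=0$, and let $D_t=P_t-P_{t-1}$. For $\tau\ge0$ define

$$u_t(\tau)=(A_{t-1}+\tau I)^{-1}\phi_t,\qquad v_t(\tau)=\tau(A_{t-1}+\tau I)^{-2}\phi_t,$$

$$K_t=\int_0^\infty v_tu_t^\top\,\mathrm d\tau,\qquad W_t=\int_0^\infty v_tv_t^\top\,\mathrm d\tau .$$

The *correlated Gaussian scheme* starts from $z_0=0$. After seeing $\phi_t$, it draws fresh independent $\zeta_t,\zeta_t'\sim\mathcal N(0,I)$ and sets

$$(I+2K_t)\,z_t=z_{t-1}+\frac{\sigma}{\sqrt3}D_t\zeta_t+\sqrt2\,\sigma W_t^{1/2}\zeta_t',\qquad a_t=(\theta+z_t)^\top\phi_t. \tag{3}$$

The matrix $K_t$ damps the perturbation, and the noise of covariance proportional to $W_t$ limits what this damping reveals about $\theta$. The next lemma quantifies both effects without requiring the matrices $A_t$ to commute. A superscript $+$ denotes the pseudoinverse.

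**Lemma 4.1.** *Let $B_t=(W_t^{1/2})^+K_t$. For every sequence of features of norm at most one:*

1. *$A_{t-1}K_t+K_t^\top A_{t-1}=\phi_t\phi_t^\top$;*
2. *$\operatorname{tr}(A_{t-1}W_t)=\|\phi_t\|^2/3$;*
3. *$K_t=W_t^{1/2}B_t$ and $\sum_{i\le t}B_i^\top B_i\preceq2\ln(1+t/\lambda)\,I$.*

The first two identities control the noise under arbitrary feedback.

**Lemma 4.2.** *Equation (3) has a unique solution, and the resulting scheme has noise level $\sigma$.*

The third property bounds the Fisher information of a trajectory, and hence the curvature of the return.

**Theorem 4.3.** *Under the correlated Gaussian scheme, $J$ is twice continuously differentiable in every task, with $\|\nabla^2J\|\le1/\alpha^\star$. Consequently, for all $\theta$ and $\Delta$,*

$$J(\theta+\Delta)-J(\theta)\ge\Delta^\top\nabla J(\theta)-\frac{\|\Delta\|^2}{2\alpha^\star}. \tag{4}$$

Along the gradient, the right-hand side is maximized by the step $\alpha^\star$. Together with Theorem 3.3, this gives our main result.

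**Corollary 4.4.** *The step $\alpha^\star$ is certified for the correlated Gaussian scheme. No scheme of noise level $\sigma$ has a certified step larger than $2\cdot610^2\,\alpha^\star$.*

In [1] each feature is bounded separately. The same law holds under that assumption.

**Corollary 4.5.** *Replace $\|\phi\|\le M$ by $\|\phi\|_\infty\le M_\phi$ in the definition of a task. Then the supremum of the certified steps over all schemes of noise level $\sigma$ is within universal constant factors of $\sigma^2/(R\,mM_\phi^2H\Lambda)$.*

## 5 Approximate Framework

When the model is unknown, the gradient must be estimated from trajectories. The bound for the PGT estimator in Theorem 5.6 of [1] is of order $R^2M_\phi^2H^3/(\sigma^2\epsilon^2\delta)$ trajectories per coordinate. Under the Euclidean feature bound, we show that the optimal order over all schemes is

$$\frac{\Gamma^2}{\epsilon^2}\ln\frac1\delta=\frac{R^2M^2H^2\Lambda}{\sigma^2\epsilon^2}\ln\frac1\delta$$

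for small $\epsilon$ and $\delta$.

### 5.1 Estimation with correlated Gaussian noise

Stop a trajectory at an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^{t-1}$, so that $\mathbb ET=H$. Define

$$S_t=\frac M\sigma\sum_{i\le t}\left(\sqrt3\,D_i\zeta_i+\sqrt2\,B_i^\top\zeta_i'\right),\qquad X=H\,r_TS_T .$$

**Theorem 5.1.** *Under the correlated Gaussian scheme, $\mathbb EX=\nabla J(\theta)$, and $\mathbb E(h^\top X)^2\le\Gamma^2$ for every unit vector $h$. With*

$$N=\lceil4\Gamma^2/\epsilon^2\rceil\,\lceil8\ln(1/\delta)\rceil$$

*trajectories, $h^\top\nabla J(\theta)$ can be estimated within $\epsilon$ with probability at least $1-\delta$.*

*Let $\hat g_i$ be these estimates for the coordinate directions, computed from one batch, and let $\underline g_i=\operatorname{sign}(\hat g_i)\max(|\hat g_i|-\epsilon,0)$. With probability at least $1-m\delta$,*

$$J(\theta+\alpha^\star\underline g)-J(\theta)\ge\tfrac12\alpha^\star\|\underline g\|^2.$$

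The shrinkage of each coordinate is adapted from [1].

### 5.2 A lower bound for all schemes and estimators

**Theorem 5.2.** *Fix a scheme of noise level $\sigma$ whose return is differentiable in every task. Let $0<\epsilon\le\Gamma/2440$ and $0<\delta<1/4$. There are a parameter $\theta$, a unit vector $h$ and two tasks with the following property. Any procedure that samples $N$ trajectories, using any actions, and estimates $h^\top\nabla J(\theta)$ within $\epsilon$ with probability at least $1-\delta$ in both tasks must have*

$$N\ge\left(\frac{\Gamma}{2440\,\epsilon}\right)^2\ln\frac1{4\delta}.$$

## 6 Numerical Comparison and Discussion

A sharper analysis of the usual schemes cannot reach the order of $\alpha^\star$.

**Proposition 6.1.** *Consider a scheme of noise level $\sigma$ of the form $a_t=(\theta+z)^\top\phi_t+\eta_t$. Here $z\sim\mathcal N(0,\nu^2I)$ and the process $(\eta_t)$ are drawn independently before the trajectory starts, with laws that do not depend on $\theta$. Every certified step is $O(\sigma^2/(RM^2H\kappa))$, where:*

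- *(a) $\kappa=H$ if $\nu=0$, whatever the law of $(\eta_t)$;*
- *(b) $\kappa=\min\{m,H\}$ if $\eta_t=0$ for all $t$;*
- *(c) $\kappa=\min\{m,\sqrt H\}$ if the $\eta_t$ are i.i.d. centered Gaussians.*

Case (a) includes Ornstein–Uhlenbeck and other colored action noise. Case (c) is the analogue of the square-root factor in [9, 10], and its proof uses the same overfitting argument as [10]. The correlated Gaussian scheme replaces $\kappa$ by $\Lambda$.

For white Gaussian noise and rewards in $[0,R]$, the argument of Theorem 4.3 certifies the step $\sigma^2/(RM^2H^2)$. This is the bound of [3] after centering the rewards. Table 1 compares it with $\alpha^\star$.

| $\gamma$ | 0.9 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|
| $m=10$ | 0.79 | 7.9 | 79 | 794 |
| $m\ge H$ | 0.79 | 4.7 | 33 | 251 |

*Table 1: The ratio $H/\Lambda$ of the two certified steps at equal noise level. The entries are values of the formulas, not simulation results.*

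The results have several limits. Condition (1) constrains average power, so an individual perturbation can be much larger than $\sigma$. Corollary 4.4 concerns the quantitative guarantee (2), and we do not determine the largest step that merely avoids a decrease. The lower bounds are worst-case statements, and their constants are not optimized. Finally, a direct implementation of (3) needs $O(m^3)$ operations per action. Cheaper filters and the sharp constant in front of the logarithm remain open.

---

# Supplementary Material

The proofs follow the order of the paper. By the rescaling in Section 4, we take $M=1$ except in the proof of Corollary 4.5.

## A General Exploration Schemes

Since $H\ge2$, we have $\gamma^H\ge1/4$ and $\gamma^{H-1}\ge1/e$. For $n\le H$, condition (1) therefore gives

$$\gamma^n\ge\tfrac14,\qquad\sum_{t\le n}\mathbb E\,\xi_t^2\le3H\sigma^2. \tag{5}$$

**Proof of Lemma 3.1.** After step $n$, move to one of two absorbing states, both with zero feature. If $Y>h^\top\theta+\ell/2$, choose the state that pays $R$ at each step. Otherwise choose the state that pays $0$.

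The return is $\gamma^nRH$ times the probability of reaching the paying state. By Markov's inequality, the probability of reaching it under $\theta$ and the probability of missing it under $\theta'$ sum to at most $(4/\ell^2)(\ell^2/8)=1/2$. Hence $J(\theta')-J(\theta)\ge\gamma^nRH/2\ge RH/8$. ∎

**Proof of Lemma 3.2.**

*Construction.* Let $d_j=2^{2k-1-j}$ for $1\le j\le k$. Then

$$kd_1\le8^{k-1}\le d,\qquad d_j\ge2^{k-1}\ge\max\{k,\,2(k-1)\}.$$

Let $n$ be the largest multiple of $kd_1$ not exceeding $H$, so that $n\ge H/2$. Let $U_1$ be the span of the first $d_1$ coordinate vectors.

The probe has $k$ stages of $n/k$ steps each. Stage $j$ uses a subspace $U_j\ni h$ of dimension $d_j$, with orthogonal projector $\Pi_j$, and proceeds as follows.

1. Draw a uniformly random orthonormal basis of $U_j$. Present each basis vector $b$ as the feature for $n/(kd_j)$ steps, and let $\bar a_b$ be the average action on those steps.
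2. Draw $\omega_j\sim\mathcal N(0,\sigma^2\Pi_j)$. Set $y_j=\sum_b\bar a_b\,b+\omega_j$ and $e_j=y_j-\Pi_j\theta$.
3. If $j<k$, draw $U_{j+1}$ uniformly among the $d_{j+1}$-dimensional subspaces of $U_j$ that contain $h,e_1,\dots,e_j$.

Step 3 is possible because these vectors lie in $U_j$ and $d_{j+1}\ge j+1$. The output is $Y=\frac1k\sum_jh^\top y_j$.

The state records the time, the bases, the actions and the vectors $y_j$. The vectors $\theta$ and $h$ are constants of the transition model and are not part of the state.

Replacing $\theta$ by $\theta+ch$ replaces each $e_i$ by $e_i-ch$. This leaves $\operatorname{span}(h,e_1,\dots,e_j)$ unchanged, which proves property 1.

*Size of the errors.* Now fix $\theta$ and draw $h$ uniformly. Since $h\in U_j$ for every $j$,

$$Y-h^\top\theta=\frac1k\,h^\top\sum_je_j.$$

Jensen's inequality gives

$$\mathbb E\|e_j\|^2\le\frac{kd_j}{n}\sum_{t\text{ in stage }j}\mathbb E\,\xi_t^2+\sigma^2d_j.$$

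Inequality (5) holds for each fixed $h$, so

$$\sum_j\frac{\mathbb E\|e_j\|^2}{d_j}\le\frac kn\,3H\sigma^2+k\sigma^2\le7k\sigma^2. \tag{6}$$

*The direction $h$ stays hidden.* The noise $\omega_j$ has a density on $U_j$, and $d_j\ge j$. So $e_1,\dots,e_k$ are almost surely linearly independent. Let $q_1,\dots,q_k$ be their Gram–Schmidt vectors, and define

$$c_j=h^\top q_j,\qquad V_j=U_j\cap\{q_1,\dots,q_{j-1}\}^\perp.$$

Then $q_j\in V_j$ and $\dim V_j=d_j-j+1\ge d_j/2$. Let $h_j$ be the normalized projection of $h$ onto $V_j$.

Let $\mathcal G_j$ be generated by the private randomness of the scheme and by the bases, actions and vectors $y_i$ of stages $1,\dots,j$. Since $\theta$ is fixed, $V_j$ and $q_1,\dots,q_j$ are $\mathcal G_j$-measurable. We prove the following by induction on $j$.

> Given $\mathcal G_j$, the vector $h_j$ is uniform on the unit sphere of $V_j$. Moreover, $(c_1,\dots,c_{j-1})$ is independent of $(\mathcal G_j,h_j)$.

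This holds for $j=1$, because steps 1 and 2 of the first stage do not use $h$.

Assume it holds for $j$, and let $\beta_j=h_j^\top q_j$. Conditionally on $\mathcal G_j$ and $c_1,\dots,c_{j-1}$, the variable $\beta_j$ is one coordinate of a uniform unit vector in dimension $\dim V_j$. This law is fixed and symmetric, with second moment $1/\dim V_j$. Also

$$c_j=\beta_j\Big(1-\sum_{i<j}c_i^2\Big)^{1/2}.$$

It follows that $(c_1,\dots,c_j)$ is independent of $\mathcal G_j$, and that

$$\mathbb E\,c_ic_j=0\quad(i<j),\qquad\mathbb E\,c_j^2\le2/d_j. \tag{7}$$

If $j<k$, then $\dim V_j\ge2$, and almost surely $h_j=\beta_jq_j+(1-\beta_j^2)^{1/2}h'$ for a unique unit vector $h'$. Under the same conditioning, $h'$ is uniform on the unit sphere of $V'=V_j\cap q_j^\perp$ and is independent of $\beta_j$. Hence $(c_1,\dots,c_j)$ is independent of $(\mathcal G_j,h')$.

Step 3 produces $U_{j+1}=\operatorname{span}(q_1,\dots,q_j)\oplus V_{j+1}$, where $V_{j+1}$ is uniform among the subspaces of $V'$ of dimension $d_{j+1}-j$ that contain $h'$. In particular $h_{j+1}=h'$. The law of this draw does not involve $c_1,\dots,c_j$.

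Given $\mathcal G_j$, the law of the pair $(h',V_{j+1})$ is invariant under the orthogonal group of $V'$. So, given $V_{j+1}$ as well, $h'$ is uniform on the unit sphere of $V_{j+1}$. The remaining variables that generate $\mathcal G_{j+1}$ are produced from $\mathcal G_j$, $V_{j+1}$ and fresh randomness. This completes the induction.

*Conclusion.* Since $e_j\in\operatorname{span}(q_1,\dots,q_j)$, we have $h^\top\sum_je_j=\sum_ic_i\sum_{j\ge i}q_i^\top e_j$. The vector $(c_1,\dots,c_k)$ is independent of $\mathcal G_k$. By (7), the Cauchy–Schwarz inequality and $\sum_{j\ge i}d_j\le2d_i$,

$$\mathbb E\Big(h^\top\sum_je_j\Big)^2\le\sum_i\frac2{d_i}\,\mathbb E\Big(\sum_{j\ge i}q_i^\top e_j\Big)^2\le4\sum_i\sum_{j\ge i}\frac{\mathbb E(q_i^\top e_j)^2}{d_j}=4\sum_j\frac{\mathbb E\|e_j\|^2}{d_j}.$$

By (6) this is at most $28k\sigma^2$. Dividing by $k^2$ proves property 2. ∎

**Proof of Theorem 3.3.** Let $f(\theta,h)=\mathbb E_\theta(Y-h^\top\theta)^2$, computed in $\mathcal Q(\theta,h)$ with $h$ fixed. Let $\ell=22\sigma/\sqrt k$.

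Draw $h$ uniformly, and independently draw $\theta$ uniformly from the ball of radius $\rho$ in $U_1$. Every translate of this ball by $\ell h$ lies in the ball of radius $\rho+\ell$. By Tonelli's theorem and Lemma 3.2,

$$\mathbb E\big[f(\theta,h)+f(\theta+\ell h,h)\big]\le\frac{56\sigma^2}{k}\Big(1+\frac\ell\rho\Big)^{d_1}.$$

For large $\rho$ this is less than $\ell^2/8=60.5\,\sigma^2/k$. Fix a pair $(\theta,h)$ for which the sum is at most $\ell^2/8$, and let $\theta'=\theta+\ell h$.

By property 1, both terms refer to the same probe. Lemma 3.1 therefore gives a task with

$$\frac{J(\theta')-J(\theta)}{\ell}\ge\frac{RH\sqrt k}{176\,\sigma}.$$

Since $1+d\le9^k$, we have $\Lambda\le12k$. As $176\sqrt{12}<610$, the slope is at least $\Gamma/610$.

If $J$ is differentiable, the mean value theorem gives $\bar\theta$ with $h^\top\nabla J(\bar\theta)\ge\Gamma/610$. Every gain is at most $RH=\alpha^\star\Gamma^2\le610^2\alpha^\star\|\nabla J(\bar\theta)\|^2$. ∎

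## B The Correlated Gaussian Model

**Proof of Lemma 4.1.** Write $A=A_{t-1}$ and drop the index $t$.

*Part 1.* For $\tau>0$ we have $\frac{\mathrm d}{\mathrm d\tau}(\tau u)=A(A+\tau I)^{-2}\phi=Av/\tau$. Hence

$$\frac{\mathrm d}{\mathrm d\tau}\big(\tau^2uu^\top\big)=Avu^\top+uv^\top A.$$

The vector $\tau u$ vanishes at $\tau=0$ and tends to $\phi$ as $\tau\to\infty$. Integration gives the identity.

*Part 2.* Diagonalize $A$ and use $\int_0^\infty a\tau^2(a+\tau)^{-4}\,\mathrm d\tau=1/3$, valid for every $a>0$.

*Part 3.* Let $C=\int_0^\infty uu^\top\mathrm d\tau$. By the Cauchy–Schwarz inequality,

$$(x^\top Kh)^2\le(x^\top Wx)(h^\top Ch)\qquad\text{for all }x,h.$$

Thus $Kh$ is orthogonal to $\ker W$, which gives $K=W^{1/2}B$. For $x=W^+Kh$, both $x^\top Kh$ and $x^\top Wx$ equal $\|Bh\|^2$. Hence $B^\top B\preceq C$.

Since $\phi_i^\top u_i\le1/\lambda\le1$, the Sherman–Morrison formula gives

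$$(A_{i-1}+\tau I)^{-1}-(A_i+\tau I)^{-1}=\frac{u_iu_i^\top}{1+\phi_i^\top u_i}\succeq\tfrac12u_iu_i^\top.$$

Summing over $i\le t$ and using $A_t\preceq(\lambda+t)I$, we obtain

$$\sum_{i\le t}u_iu_i^\top\preceq2\Big(\frac1{\lambda+\tau}-\frac1{\lambda+t+\tau}\Big)I.$$

Integration over $\tau$ completes the proof. ∎

**Proof of Lemma 4.2.** Write $\|z\|_A^2=z^\top Az$. By part 1 of Lemma 4.1, every vector $z$ satisfies

$$\|(I+2K_t)z\|_{A_{t-1}}^2\ge\|z\|_{A_{t-1}}^2+2(\phi_t^\top z)^2=\|z\|_{A_t}^2+(\phi_t^\top z)^2. \tag{8}$$

In particular, $I+2K_t$ is invertible.

Apply (8) to $z_t$, for which $\phi_t^\top z_t=\xi_t$. The vectors $\zeta_t,\zeta_t'$ are independent of the past and of $\phi_t$, so (3) gives

$$\mathbb E\|z_t\|_{A_t}^2+\mathbb E\,\xi_t^2\le\mathbb E\|z_{t-1}\|_{A_{t-1}}^2+\frac{\sigma^2}3\,\mathbb E\operatorname{tr}(A_{t-1}D_t)+2\sigma^2\,\mathbb E\operatorname{tr}(A_{t-1}W_t).$$

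The projector $D_t$ annihilates $\phi_1,\dots,\phi_{t-1}$, so $\operatorname{tr}(A_{t-1}D_t)=\lambda\operatorname{tr}D_t$. Also $\sum_{t\le n}\operatorname{tr}D_t\le\min\{m,n\}$. Telescoping and using part 2 of Lemma 4.1,

$$\sum_{t\le n}\mathbb E\,\xi_t^2\le\frac{\sigma^2}3\lambda\min\{m,n\}+\frac{2\sigma^2}3n.$$

Average this over $n=T$, the geometric time of Section 5.1. Since $\mathbb P(T\ge t)=\gamma^{t-1}$ and $\mathbb E\min\{m,T\}\le d$,

$$\sum_t\gamma^{t-1}\mathbb E\,\xi_t^2\le\frac{\sigma^2}3\lambda d+\frac{2\sigma^2}3H=\sigma^2H.$$

This is (1). ∎

**Proof of Theorem 4.3.** We first rewrite the scheme so that $\theta$ enters only through Gaussian observations. Define

$$x_t=\frac{\sqrt3}\sigma D_t\theta+\zeta_t,\qquad x_t'=\frac{\sqrt2}\sigma B_t\theta+\zeta_t',\qquad\vartheta_t=P_t\theta+z_t.$$

The range of $P_t$ contains $\phi_t$ and is invariant under $A_{t-1}$. It therefore contains $u_t(\tau)$, and $K_tP_t=K_t$. Using $K_t=W_t^{1/2}B_t$, equation (3) becomes

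$$(I+2K_t)\vartheta_t=\vartheta_{t-1}+\frac\sigma{\sqrt3}D_tx_t+\sqrt2\,\sigma W_t^{1/2}x_t',\qquad\vartheta_0=0,\qquad a_t=\vartheta_t^\top\phi_t.$$

Thus $a_t$ and $r_t$ are functions of $(s_i,x_i,x_i')_{i\le t}$ that do not involve $\theta$. In the law of this sequence, only the conditional means of $x_i$ and $x_i'$ depend on $\theta$. The likelihood ratio of $\theta+\Delta$ to $\theta$ is therefore

$$\exp\big(\Delta^\top S_t-\tfrac12\Delta^\top F_t\Delta\big),\qquad F_t=\frac1{\sigma^2}\Big(3P_t+2\sum_{i\le t}B_i^\top B_i\Big),$$

with $S_t$ as in Section 5.1. By Lemma 4.1, every trajectory satisfies

$$F_t\preceq\sigma^{-2}\big(3+4\ln(1+t/\lambda)\big)I.$$

The process $S_t$ is a martingale with conditionally Gaussian increments and predictable covariation $F_t$. It is therefore sub-Gaussian, and $\mathbb E\,S_tS_t^\top=\mathbb EF_t$. We may thus differentiate $\mathbb E\,r_t$ under the expectation. The first two derivatives are bounded by a constant times $1+\ln t$, uniformly in $\theta$, so the series for $J$ can be differentiated term by term. This gives

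$$\nabla J=H\,\mathbb E[r_TS_T],\qquad h^\top\nabla^2J\,h=H\,\mathbb E\big[r_T(h^\top S_T)^2\big]-H\,\mathbb E\big[r_T\,h^\top F_Th\big]. \tag{9}$$

For a unit vector $h$, Jensen's inequality and $\mathbb ET/\lambda=d$ give

$$\mathbb E(h^\top S_T)^2=\mathbb E\,h^\top F_Th\le\Lambda/\sigma^2. \tag{10}$$

The Hessian form in (9) is thus a difference of two numbers in $[0,RH\Lambda/\sigma^2]$. Hence $\|\nabla^2J\|\le1/\alpha^\star$, and Taylor's theorem gives (4). ∎

**Proof of Corollary 4.4.** For the first claim, take $\Delta=\alpha^\star\nabla J(\theta)$ in (4). For the second, apply (2) at the point $\bar\theta$ of Theorem 3.3. ∎

**Proof of Corollary 4.5.** The stated step is attained by taking $M=\sqrt m\,M_\phi$.

For the converse we use Kashin's theorem [16]. It provides a universal $c>0$ and, for every $m$, a subspace $E\subseteq\mathbb R^m$ of dimension at least $m/2$ on which $\|x\|_1\ge c\sqrt m\,\|x\|$.

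Let $M'=c\sqrt m\,M_\phi$. If $\psi\in E$ and $\|\psi\|\le M'$, then $|\psi^\top x|\le M_\phi\|x\|_1$ on $E$. By the Hahn–Banach theorem there is a vector $\phi$ with $\|\phi\|_\infty\le M_\phi$ and $\phi^\top x=\psi^\top x$ on $E$. Choosing the one of least Euclidean norm defines a measurable lift $\psi\mapsto\phi$.

Take a scheme of noise level $\sigma$ for the sup-norm class. Restrict it to $\theta\in E$ and give it the lifted features. The result is a scheme of noise level $\sigma$ on $E$, with Euclidean feature bound $M'$. The value of $\Lambda$ in dimension $\dim E$ is at least half its value in dimension $m$.

If $\alpha$ is certified for the original scheme, Theorem 3.3 gives a lifted task and a point where

$$\|\nabla J\|\ge\frac{RM'H\sqrt{\Lambda/2}}{610\,\sigma}.$$

The claim follows from $\frac\alpha2\|\nabla J\|^2\le RH$. ∎

## C Approximate Framework

**Proof of Theorem 5.1.** Unbiasedness is (9), and the second-moment bound follows from (10).

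We use the standard median-of-means estimator. Split the trajectories into $\lceil8\ln(1/\delta)\rceil$ groups of size $\lceil4\Gamma^2/\epsilon^2\rceil$. By Chebyshev's inequality, each group mean of $h^\top X$ errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $\delta$.

By a union bound, all $m$ coordinate estimates are within $\epsilon$ with probability at least $1-m\delta$. On that event, $\underline g_i\,\partial_iJ(\theta)\ge\underline g_i^2$ for every $i$. Now take $\Delta=\alpha^\star\underline g$ in (4). ∎

**Proof of Theorem 5.2.** Take the task, the direction $h$ and the point $\theta=\bar\theta$ from the proof of Theorem 3.3. Let $\beta=610\,\epsilon/\Gamma\le1/4$.

Define two tasks by changing only the final jump. It goes to the absorbing state prescribed in Lemma 3.1 with probability $\frac12\pm\beta$, and to the other absorbing state otherwise. Their returns are $J_\pm=\text{const}_\pm\pm2\beta J$. Hence

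$$h^\top\nabla J_+(\theta)\ge2\epsilon,\qquad h^\top\nabla J_-(\theta)\le-2\epsilon,$$

and the sign of an $\epsilon$-accurate estimate identifies the task.

Whatever actions are used, the two tasks differ in at most one transition per trajectory. That transition has Kullback–Leibler divergence $2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$ given the prescribed state. By convexity and the chain rule, the total divergence is at most $16N\beta^2$.

The Bretagnolle–Huber inequality [17] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore $2\delta\ge\frac12e^{-16N\beta^2}$, which is the claim. ∎

## D Comparison with the Usual Schemes

**Proof of Proposition 6.1.** Let $b_1,\dots,b_m$ be the coordinate vectors. Suppose that a probe estimates $b_1^\top\theta$ with mean square error at most $w>0$, for every $\theta$. Lemma 3.1 with $\ell=4\sqrt w$ gives a slope of at least $RH/(32\sqrt w)$. Since no gain exceeds $RH$, every certified step is at most $2048\,w/(RH)$. It remains to obtain $w=O(\sigma^2/\kappa)$ in each case.

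*(a)* For $n=\lfloor H\rfloor$ steps, present $\phi_t=\varepsilon_tb_1$ with independent uniform signs $\varepsilon_t$. Let $Y=\frac1n\sum_t\varepsilon_ta_t$. The signs are independent of $(\eta_t)$. By (5), the mean square error is

$$n^{-2}\sum_{t\le n}\mathbb E\,\eta_t^2\le12\sigma^2/H.$$

*(b)* Let $p=\lfloor d\rfloor$. Consider the task that presents $b_1,\dots,b_p$ and then presents forever the unit vector along $\sum_{i\le p}a_ib_i$. At $\theta=0$, every later step has $\mathbb E\,\xi_t^2=p\nu^2$. Since $\gamma^p\ge1/4$, condition (1) forces $\nu^2\le4\sigma^2/p$. A single action with feature $b_1$ is then a probe with $w=4\sigma^2/p$.

*(c)* Let $\rho^2$ be the variance of $\eta_t$. The task with zero features shows that $\rho\le\sigma$. Let $p=\lfloor\min\{m,\sqrt H\}\rfloor$, and assume $\nu>0$, since otherwise (a) applies.

Present each of $b_1,\dots,b_p$ for $p$ steps, and let $\hat z$ be the vector of average actions. Then present $\hat z/\|\hat z\|$ forever. At $\theta=0$ we have $\mathbb E[z\mid\hat z]=\frac{\nu^2}{\nu^2+\rho^2/p}\,\hat z$. By conditional Jensen, every later step has

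$$\mathbb E\,\xi_t^2\ge\frac{p\nu^4}{\nu^2+\sigma^2/p}.$$

Since $\gamma^{p^2}\ge1/4$, condition (1) gives $x^2\le4(x+1)$ for $x=p\nu^2/\sigma^2$. Hence $x<5$. The average of $p$ actions with feature $b_1$ is then a probe with mean square error $\nu^2+\rho^2/p\le6\sigma^2/p$. ∎
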